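\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\limiting}[1]{\overset{\scriptscriptstyle\infty}{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Uniform Concentration of the NTK of MLPs at the EOC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound, uniformly over all inputs, the distance between the Neural Tangent Kernel (NTK) of an $l$-layer Multilayer Perceptron (MLP) initialized at the Edge Of Chaos (EOC) and its infinitely wide limit. For ReLU networks with $l\ge3$ layers, input dimension $m_0\ge2$, hidden width $m\ge Clm_0\log l$ and scalar output, the largest error over the unit sphere has order exactly $l\sqrt{lm_0\log(l)/m}$. The best previous upper bound had the fourth powers of $m_0$ and $\log m$ under the square root. Our upper bound holds for every activation $\phi(s)=as+b|s|$, arbitrary layer widths and any output dimension $m_l$, and it controls the NTK matrices of all datasets on a single event. For a dataset fixed in advance, we find the exact worst-case order of the error for every pattern of sufficiently large widths. With widths $m_k=k^2m$ and $m\ge m_l$, the error is $O((l\sqrt{\log m}+\sqrt{lm_l})m^{-1/2})$ with probability $1-m^{-1}$. This removes the dependence on the dataset size, the dependence on the activation, the logarithms of the depth and the assumption on the data from the theorem of Terj\'ek and Gonz\'alez-S\'anchez, and gains a factor $\sqrt l$ in its output dimension term.
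\end{abstract}

\section{Introduction}\label{introduction}

The NTK of a neural network $N:\R^{m_0}\times\Theta\to\R^{m_l}$ at a parameter $\theta$ is the matrix-valued kernel $K_\theta(x,y)=\partial_\theta N(x,\theta)\partial_\theta N(y,\theta)^*$. \citet{Jacot2018} introduced it and showed that for randomly initialized MLPs it tends to a deterministic kernel $\limiting K(x,y)$ as the widths grow. Statements about this limit transfer to finite networks through concentration bounds. To analyze optimization on a dataset $\{x^1,\dots,x^n\}$, one compares the NTK matrix $K(\theta)=[\frac1nK_\theta(x^i,x^j):i,j\in[1:n]]$ with its limit $\limiting K$. Analyses of generalization, and any use of inputs that depend on the initialization, call for a comparison that holds for all inputs at once.

\citet{Terjek2025b} studied the first problem for MLPs with $(a,b)$-ReLUs $\phi(s)=as+b|s|$ at the EOC. Their main theorem assumes hidden widths $m_k=k^2m$ and no parallel data points. Up to a factor $\kappa_\phi^2\in[1,2]$, it states that with probability $1-O(m^{-1})$,
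\begin{equation}\label{eq:source}
\|K(\theta)-\limiting K\|\le O\Big(\max_i\|x^i\|^2\big(\Delta_\phi^{-2}+(\log l+\sqrt{m_l})\,l\big)\sqrt{\log(ln)\log(m)/m}\Big),
\end{equation}
where $\Delta_\phi=b^2/(a^2+b^2)$. Our aim is to replace \eqref{eq:source} by a bound that holds for all datasets simultaneously and has the correct order in the depth, the width and the dimensions. The widths will enter through
\[
\beta=\sum_{k=1}^{l-1}\frac1{m_k},\qquad \beta_1=\sum_{k=1}^{l-1}\frac k{m_k},\qquad \beta_2=\sum_{k=1}^{l-1}\frac{k^2}{m_k},\qquad \Gamma=2\beta\sum_{k=0}^{l-1}m_k,
\]
and the error will be measured by
\[
\Err(t)=l\sqrt{\beta t}+\beta_1m_l+\sqrt{\beta_2m_l}.
\]
We always have $\Gamma\ge2(l-1)^2\ge l$. If $\beta m_0\le1$ and the hidden widths are constant or quadratic, then $\Gamma\le l^4$, so $\log\Gamma$ has order $\log l$.

We first show that the error of an NTK entry is bounded by a Gaussian quadratic form in the last layer, four martingales that depend only on the forward pass, and a remainder of second order. This remains true if the derivative of $\phi$ is overwritten at a few prescribed neurons. Overwriting lets us replace the discontinuous kernel on the sphere by finitely many random variables. The remainder is small enough for a union bound over all of them, and the other terms are regular enough for chaining. For the lower bound, we show that inputs at distance of order $1/l$ already produce well separated quadratic forms. In simplified form, the outcome is as follows.

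\begin{theorem}[Uniform concentration of $K(\theta)$ (simplified)]\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds for the MLP of \S\,\ref{mlp} and all $t\ge1$. Given a dataset, write $\tau^2=\frac1n\sum_i\|x^i\|^2$.
\begin{enumerate}
\item[(i)] If $t+m_0\log\Gamma\le c/\beta$, then with probability at least $1-e^{-t}$, all datasets of all sizes simultaneously satisfy
\[
\|K(\theta)-\limiting K\|\le C\tau^2\Err(t+m_0\log\Gamma).
\]
\item[(ii)] If $t\le c/\beta$, then any fixed dataset satisfies $\|K(\theta)-\limiting K\|\le C\tau^2\Err(t)$ with probability at least $1-e^{-t}$.
\item[(iii)] Suppose that $l\ge3$, $m_0\ge2$, $\Delta_\phi\ge\frac12$ and all hidden widths equal $m\ge Clm_0\log l$. With probability at least $c$, some dataset with $\tau=1$ has error at least $c\,\Err(m_0\log\Gamma)$.
\item[(iv)] For any activation and any widths with $\beta\le c$, a fixed dataset consisting of one unit vector has error at least $c\,\Err(1)$ with probability at least $c$.
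\end{enumerate}
\end{theorem}

Both the ReLU and the absolute value have $\Delta_\phi\ge\frac12$. In the setting of (iii) with scalar output, our bounds combine to
\begin{equation}\label{eq:headline}
\sup_{\|x\|=\|y\|=1}|K_\theta(x,y)-\limiting K(x,y)|\asymp l\sqrt{\frac{l\,m_0\log l}{m}},
\end{equation}
where the upper bound holds with probability at least $1-l^{-m_0}$ and the lower bound with probability at least $c$. For $m_k=k^2m$ we have $\beta\le2/m$, $\beta_1\le(1+\log l)/m$ and $\beta_2\le l/m$. Hence for $m\ge\max\{C,m_l\}$, part (ii) improves \eqref{eq:source} to
\[
\Prob\Big(\|K(\theta)-\limiting K\|\le C\tau^2\big(l\sqrt{\log m}+\sqrt{lm_l}\big)m^{-1/2}\Big)\ge1-m^{-1}.
\]

We compare with earlier results in \S\,\ref{related}, summarize what is new in \S\,\ref{contributions} and collect notation and standard tools in \S\,\ref{preliminaries}. The proofs occupy \S\,\ref{ntk}. After defining the MLP in \S\,\ref{mlp} and treating the components of its NTK in \S\,\ref{layerwise}, we prove (ii) in \S\,\ref{limiting}, (i) in \S\,\ref{uniform}, and (iii) and (iv) in \S\,\ref{lower}. Open questions are discussed in \S\,\ref{limitations}.

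\subsection{Related work}\label{related}

The strongest uniform bound for deep ReLU networks known to us is \citet[Theorem~2]{Buchanan2021}. It concerns constant width, scalar output and inputs on a $d_0$-dimensional submanifold $\mathcal M$ of the sphere. In our normalization, it gives the error $Cl\sqrt{ld_0^4\log^4(C_{\mathcal M}mm_0)/m}$ with probability $1-m^{-10}$, provided that $m\ge Cld_0^4\log^4(C_{\mathcal M}m_0l)$. Thus width nearly linear in depth was already known to suffice for the ReLU. For a set with $\delta$-nets of size $(C_{\mathcal M}/\delta)^{d_0}$, Theorem~\ref{thm:uniform} replaces $d_0^4\log^4(\cdot)$ by $d_0\log(C_{\mathcal M}m_0l)+t$ in both places, with failure probability $e^{-t}$. \citet{Xu2024} proved uniform concentration on the sphere for widths at least exponential in the depth. \citet{Zhou2026a} reduced the requirement to a polynomial one, with a rate of order $m^{-1/6}$. For smooth activations, \citet{Zhou2026b} obtained the rate $C^l\sqrt{m_0\log^2(m)/m}$.

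\citet{Hanin2020} identified $\beta$ as the parameter that governs the second moment of a diagonal entry of the ReLU NTK. We know of no earlier lower bound for the uniform error that shows the factor $m_0\log l$. This factor does appear in a different problem. \citet{Dirksen2025} proved, by chaining and Sudakov minoration, that the Lipschitz constant of a random ReLU network has order $\sqrt{m_0\log l}$ when $m\ge Cm_0l^6\log l$.

Several of our ingredients come from these and other works. Martingales across layers, the contraction of angles and the separate treatment of neurons with small preactivation at a net point are used by \citet{Buchanan2021}. From \citet{Terjek2025b} we take the use of the law of cosines, approximate gradient independence and the Hanson--Wright bound for the last layer. Finer asymptotics than those in Proposition~\ref{prop:limit} are in \citet{Terjek2025a}. Counting sign changes through a margin and an $\ell^2$ bound follows \citet{AllenZhu2019}. Comparing the norm of a matrix product with its action on one vector is a device used by \citet{Hanin2021}. We prove the versions that we need.

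\subsection{Contributions}\label{contributions}
We prove
\begin{itemize}
\item a concentration bound for the NTK that is uniform over the inputs, has square root dependence on their dimension and contains no logarithm of the overall width,
\item a matching lower bound for constant widths, which shows that even the factor $\sqrt{\log l}$ is necessary, and
\item matching bounds for fixed datasets, valid for every width pattern, output dimension and $(a,b)$-ReLU.
\end{itemize}

\section{Preliminaries}\label{preliminaries}

We write $[i:j]=\{i,\dots,j\}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, the adjoint of $A$ is $A^*$ and the identity is $\Id$. For a vector $x\ne0$ we put $\hat x=x/\|x\|$, and we let $\hat0$ be the first coordinate vector. The letters $C,c$ denote positive absolute constants that may change between occurrences. In a hypothesis, $c$ is a sufficiently small absolute constant. \emph{We assume $\beta\le c$ throughout.} We often use $1/m_k\le\beta$ for $k\in[1:l-1]$, as well as $\beta_1\le l\beta$ and $\beta\le\beta_2\le l^2\beta$.

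For a random scalar or matrix $A$, let $\|A\|_{L^p}=(\E\|A\|^p)^{1/p}$. By Markov's inequality, $\|A\|\le e\|A\|_{L^p}$ with probability at least $1-e^{-p}$. The letter $w$ denotes a standard Gaussian vector, and $\E_w$ integrates over $w$ alone. For a function $f$ of $w$, the norms $\|f\|_1$, $\|f\|_2$ and $\|f\|_{\psi_r}=\inf\{L>0:\E_we^{|f/L|^r}\le2\}$ refer to this integral. Recall that $\|fg\|_{\psi_1}\le\|f\|_{\psi_2}\|g\|_{\psi_2}$.

We use the following results from \citet{Vershynin2018}. Let $H$ be a fixed square matrix and $W$ an $r\times s$ standard Gaussian matrix. For $t\ge0$, each of the inequalities
\begin{gather}
|\ip w{Hw}-\tr H|\le C(\|H\|_F\sqrt t+\|H\|t),\label{eq:HW}\\
\|Hw\|\ge\|H\|_F-C\|H\|\sqrt t,\qquad\qquad\|W\|^2\le C(r+s+t)\label{eq:gauss}
\end{gather}
holds with probability at least $1-2e^{-t}$ (Theorems 6.2.1, 6.3.2 and 4.4.5). In particular, $\|\ip w{Hw}-\tr H\|_{\psi_1}\le C\|H\|_F$. For $\delta\le1$, the unit sphere of $\R^r$ has a $\delta$-net of size at most $(3/\delta)^r$ (Corollary 4.2.13). A binomial variable with mean $\mu<s$ is at least $s$ with probability at most $(e\mu/s)^s$ (Theorem 2.3.1). If $p_1,\dots,p_n$ have mutual distances at least $\delta$, then $\E_w\max_i\ip w{p_i}\ge c\delta\sqrt{\log n}$ (Sudakov's inequality, Theorem 7.4.1).

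We also use Ville's inequality, by which a nonnegative supermartingale started at $1$ ever exceeds $e^t$ with probability at most $e^{-t}$, and the Paley--Zygmund inequality $\Prob(A\ge\frac12\E A)\ge(\E A)^2/(4\E A^2)$ for $A\ge0$.

Finally, let $\xi_1,\xi_2,\dots$ be reals whose partial sums are at most $M$ in absolute value. Summation by parts gives
\begin{equation}\label{eq:abel1}
\Big|\sum_{j\le k}c_j\xi_j\Big|\le\Big(|c_k|+\sum_{j<k}|c_{j+1}-c_j|\Big)M.
\end{equation}
With the monotone weights $c_j=\lambda_{j+1}\cdots\lambda_k$, this shows that
\begin{equation}\label{eq:abel2}
e_1=0,\quad e_{k+1}=\lambda_ke_k+\xi_k,\quad\lambda_k\in[0,1]\text{ for }k\ge2\qquad\Longrightarrow\qquad\max_k|e_k|\le2M.
\end{equation}

\section{NTK at the EOC}\label{ntk}

We first write the NTK and its limit as recursions over the layers. We then bound their difference at a pair of inputs, extend the bound to all inputs and prove the lower bounds.

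\subsection{Multilayer Perceptron}\label{mlp}

Let $l\ge2$, let $m_0,\dots,m_l$ be positive integers and let $(a,b)\ne(0,0)$. Put $\phi(s)=as+b|s|$ and $\phi'(s)=a+b\sgn(s)$, with $\phi'(0)=a$. Then $\phi(s)=\phi'(s)s$. Jacobians are defined by the chain rule with this $\phi'$. The MLP of \citet{Terjek2025b} is
\[
x_1=x,\qquad x_{k+1}=m_k^{-1/2}\phi(m^{q/2}A_kx_k)\quad(k\in[1:l-1]),\qquad N(x,\theta)=A_lx_l.
\]
Here $m\ge1$ and $q\in\R$ are scaling parameters, $\theta=(A_1,\dots,A_l)$, and the entries of $A_k\in\R^{m_k\times m_{k-1}}$ are independent $\mathcal N(0,\sigma^2m^{-q})$ variables with $\sigma=(a^2+b^2)^{-1/2}$. The choices $q=0$ and $q=1$ give the kernel and the rich regime.

The matrices $W_k=\sigma^{-1}m^{q/2}A_k$ are standard Gaussian. We have $x_{k+1}=m_k^{-1/2}\sigma\phi(W_kx_k)$ and $\partial_{A_k}N=\partial_{W_k}(W_lx_l)$. So without changing the NTK, we assume from now on that
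\[
q=0,\qquad a^2+b^2=1,\qquad A_k=W_k.
\]
Then $\Delta:=\Delta_\phi=b^2$ and $|\phi'|\le\sqrt2$. We denote the rows of $W_k$ by $w_{k,i}$, and call $(k,i)$ a hidden neuron if $k<l$. Both $K_\theta$ and $\limiting K$ are positively homogeneous in each argument, so it suffices to study unit vectors.

\begin{definition}[Pinned inputs]
A pinned input $u$ consists of a unit vector $x$, called its base point, a set of hidden neurons, called pinned, and a value in $\{a-b,a,a+b\}$ for each pinned neuron. All of these are deterministic. The gate $d^u_{k,i}(w)$ equals the prescribed value if $(k,i)$ is pinned, and $\phi'(\ip w{\hat x_k})$ otherwise. A unit vector is identified with the pinned input that has no pinned neurons.
\end{definition}

Pinning does not alter the activations $x_k$. It only enters the following matrices.

\begin{definition}[Backpropagation matrices]
Let $D_0(u)=\Id$ and $D_k(u)=m_k^{-1/2}\diag(d^u_{k,i}(w_{k,i}):i\in[1:m_k])$ for $k\in[1:l-1]$. For $0\le j<k\le l$, define $B_{j,k}(u)\in\R^{m_{k-1}\times m_j}$ by $B_{j,j+1}(u)=D_j(u)$ and $B_{j,k+1}(u)=D_k(u)W_kB_{j,k}(u)$. Let $F_k(u)$ be the linear map $(\dot W_1,\dots,\dot W_{k-1})\mapsto\sum_{j=1}^{k-1}B_{j,k}(u)\dot W_jx_j$.
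\end{definition}

Given pinned inputs $u,v$ with base points $x,y$, put
\[
X_k=\ip{x_k}{y_k},\qquad H_k=F_k(u)F_k(v)^*=\sum_{j=1}^{k-1}X_jB_{j,k}(u)B_{j,k}(v)^*,\qquad Y_k=\tr H_k+X_k.
\]
We write $H_k(u,v)$ and $Y_k(u,v)$ when the arguments matter. These quantities depend only on $W_1,\dots,W_{k-1}$, and
\begin{equation}\label{eq:recursion}
H_1=0,\qquad H_{k+1}=D_k(u)(W_kH_kW_k^*+X_k\Id)D_k(v).
\end{equation}
By the factorization of $H_k$ and the Cauchy--Schwarz inequality, each of $|X_k|$, $|\tr H_k|$, $\|H_k\|$ and $\|H_k\|_F$ at $(u,v)$ is at most the geometric mean of its values at $(u,u)$ and $(v,v)$. Define
\begin{equation}\label{eq:decomposition}
K(u,v)=W_lH_lW_l^*+X_l\Id=G(H_l)+Y_l\Id,\qquad\text{where}\quad G(H)=W_lHW_l^*-\tr(H)\Id.
\end{equation}
For fixed unit vectors, the chain rule gives $K(x,y)=K_\theta(x,y)$ almost surely. The convention for $\hat0$ is harmless here. Indeed, if $x_k\ne0=x_{k+1}$, then $D_k(x)=0$ almost surely, so $F_l(x)=0$ whatever the later gates are.

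\begin{definition}[Limiting NTK]
For unit vectors $x,y$ with $\rho=\ip xy$, let $\varrho(\rho)=\E_w\phi(\ip wx)\phi(\ip wy)$. Put $\bar\rho_k=\varrho^{\circ(k-1)}(\rho)$, $\bar Y_1=\bar\rho_1$ and $\bar Y_{k+1}=\varrho'(\bar\rho_k)\bar Y_k+\bar\rho_{k+1}$. The limiting NTK is $\limiting K(x,y)=\bar Y_l\Id$, extended by homogeneity. The limiting NTK matrix is $\limiting K=[\frac1n\limiting K(x^i,x^j):i,j\in[1:n]]$.
\end{definition}

Unrolling the recursion gives the formula of \citet{Terjek2025b}. For $x=y$ we have $\bar Y_k=k$. We will work with the squared cosine distances and their propagation map,
\[
z_k=\tfrac14\|\hat x_k-\hat y_k\|^2,\qquad\bar z_k=\tfrac12(1-\bar\rho_k),\qquad\zeta(z)=\tfrac12(1-\varrho(1-2z)).
\]
Thus $\bar z_1=z_1$ and $\bar z_{k+1}=\zeta(\bar z_k)$. The classical formula $\varrho(\rho)=(1-\Delta)\rho+\frac{2\Delta}\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)$ yields
\begin{equation}\label{eq:zeta}
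\zeta(0)=0,\qquad\zeta'(z)=\varrho'(1-2z)=1-\tfrac{4\Delta}\pi\arcsin\sqrt z.
\end{equation}
In particular, $\zeta$ is concave, $|\zeta'|\le1$ and $\zeta(z)\le z$. Let $I=[0,1]$ if $\Delta\le\frac12$ and $I=[0,\frac12]$ otherwise. Then $\zeta'\ge0$ on $I$. If $\Delta>\frac12$, then $\phi$ does not change sign. So in all cases $\zeta$ takes values in $I$, and $z_k\in I$ whenever $k\ge2$ and $x_k,y_k\ne0$. We give each pair of unit vectors the weight
\[
\omega=\min\{1,l\sqrt{\bar z_2}\}.
\]

\begin{proposition}[Properties of the limit]\label{prop:limit}
Let $x,y$ be unit vectors and $k\in[1:l]$.
\begin{enumerate}
\item[(a)] If $0<z\in I$, then $\zeta(z)>0$ and $\zeta(z)^{-1/2}\le z^{-1/2}+C\Delta$. If $k\ge2$, then $\omega\le Cl\sqrt{\bar z_k}$.
\item[(b)] If $z\in[0,1]$ and $z\le2\bar z_k$, then $1-\zeta'(z)\le9/k$. Moreover, $|\bar Y_k|\le k$ and $|\bar Y_{k+1}-\bar Y_k|\le10$.
\item[(c)] If $k\ge2$, $z\in[0,1]$ and $|z-\bar z_k|\le\eta\bar z_k$, then $|z-\bar z_k|+k|\zeta'(z)-\zeta'(\bar z_k)|\le C\omega\eta$.
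\item[(d)] Moving $x$ and $y$ on the sphere by at most $\delta\le1$ changes $\bar Y_l$ by at most $Cl^2\sqrt\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:zeta} we have $\frac4\pi\Delta\sqrt z\le1-\zeta'(z)\le2\Delta\sqrt z$. Integrating gives
\[
z\big(1-\tfrac43\Delta\sqrt z\big)\le\zeta(z)\le z\big(1-\tfrac23\Delta\sqrt z\big).
\]
On $I$ we have $\frac43\Delta\sqrt z\le0.95$, which proves the first claim of (a). If $\bar z_2>0$, iterating it gives $\bar z_k^{-1/2}\le\bar z_2^{-1/2}+Cl\le Cl/\omega$. If $\bar z_2=0$, then $\omega=0$.

The upper bound on $\zeta$ gives $\zeta(z)^{-1/2}\ge z^{-1/2}+\Delta/3$. With $0^{-1/2}=\infty$, it follows that
\begin{equation}\label{eq:decay}
\bar z_k^{-1/2}\ge1+\Delta(k-1)/3\ge\Delta k/3.
\end{equation}
This proves the first claim of (b), and the others follow from the recursion for $\bar Y_k$.

For (c), note that $|z-\bar z_k|\le\eta\bar z_2\le\eta\omega$. For the second term we may assume $\Delta>0$ and $\bar z_k>0$, and then $\bar z_k<1$ by \eqref{eq:decay}. Write $z=\sin^2\alpha$ and $\bar z_k=\sin^2\bar\alpha$ with $\alpha,\bar\alpha\in[0,\frac\pi2]$. Then
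\[
|z-\bar z_k|=|\sin(\alpha-\bar\alpha)|\sin(\alpha+\bar\alpha)\ge\tfrac2\pi|\alpha-\bar\alpha|\sin\bar\alpha\cos\bar\alpha,
\]
so $|\zeta'(z)-\zeta'(\bar z_k)|\le2\eta\Delta\tan\bar\alpha$. By \eqref{eq:decay}, $\cot\bar\alpha\ge\bar z_k^{-1/2}-1\ge\Delta(k-1)/3$, so $k\Delta\tan\bar\alpha\le6$. This settles the case $\omega=1$. If $\omega<1$, then $\bar z_k\le\bar z_2\le\frac14$ and $k\tan\bar\alpha\le2l\sqrt{\bar z_2}=2\omega$.

In (d), each $\bar z_k$ changes by at most $\delta$ because $\zeta$ is $1$-Lipschitz. Hence $\zeta'(\bar z_k)$ changes by at most $C\sqrt\delta$. The claim follows from the recursion for $\bar Y_k$, as $|\zeta'|\le1$ and $|\bar Y_k|\le k$.
\end{proof}

\subsection{Layerwise Concentration of the NTK}\label{layerwise}

We start with a single neuron and then add up the fluctuations of all neurons.

\begin{proposition}[A single neuron]\label{prop:neuron}
Let $x,y$ be unit vectors and $z=\frac14\|x-y\|^2$.
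\begin{enumerate}
\item[(a)] The function $h(w)=\phi(\ip wx)-\phi(\ip wy)$ satisfies $\|h\|_2^2=4\zeta(z)$ and $\|h\|_{\psi_2}\le C\|h\|_2$.
\item[(b)] The function $f(w)=\phi'(\ip wx)\phi'(\ip wy)$ satisfies $\E_wf=\zeta'(z)$ and $\E_wf(w)ww^*=\zeta'(z)\Id+E$, where $E$ has rank at most $2$ and $\|E\|\le3(1-\zeta'(z))$. In particular, $\E_wf(w)ww^*=\Id$ if $x=y$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $g_1=\ip wx$ and $g_2=\ip wy$. The value of $\|h\|_2$ follows from the definition of $\zeta$. The odd part $a(g_1-g_2)$ and the even part $b(|g_1|-|g_2|)$ of $h$ are orthogonal, so it suffices to compare the two norms for each part. The odd part is Gaussian. For the even part, $||g_1|-|g_2||=\min\{|g_1-g_2|,|g_1+g_2|\}$. The Gaussians $g_1\pm g_2$ are independent, so both norms of this minimum have the order of the smaller standard deviation.

For (b), let $\chi$ be the indicator of $g_1g_2<0$. Its mean is $\frac2\pi\arcsin\sqrt z$, so $2\Delta\E_w\chi=1-\zeta'(z)$. Almost surely $f=1-2\Delta\chi+ab(\sgn g_1+\sgn g_2)$, and the last term is odd in $w$. Let $P$ be the orthogonal projection onto the span of $x$ and $y$. As $w-Pw$ is independent of $Pw$, the formulas hold with $E=-2\Delta\E_w\chi\,(Pww^*P-P)$. As $\chi$ is independent of $\|Pw\|$, we get $\|E\|\le2\Delta\,\E_w\chi\cdot\E_w(\|Pw\|^2+1)\le3(1-\zeta'(z))$.
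\end{proof}

A \emph{predictable family} $f$ assigns to each hidden neuron $(k,i)$ a function $f_{k,i}:\R^{m_{k-1}}\to\R$ that depends measurably on $W_1,\dots,W_{k-1}$. We drop the index $i$ if the function does not depend on it. Put
\[
\xi_k(f)=\frac1{m_k}\sum_{i=1}^{m_k}\big(f_{k,i}(w_{k,i})-\E_wf_{k,i}\big),\qquad M(f)=\max_{k<l}\Big|\sum_{j\le k}\xi_j(f)\Big|.
\]
Note that $M$ is a seminorm.

\begin{proposition}[Concentration across layers]\label{prop:martingale}
Let $f$ be a predictable family and let $L,\eta,t>0$ be deterministic. Outside an event of probability $2e^{-t}$,
\[
\max_{k,i}\|f_{k,i}\|_{\psi_1}\le L\ \text{ and }\ \max_{k,i}\|f_{k,i}\|_1\le\eta L\quad\Longrightarrow\quad M(f)\le CL\big(\eta^{1/4}\sqrt{\beta t}+\beta t\big).
\]
For $\eta=1$ the second condition follows from the first. If $f$ vanishes outside a fixed set of layers, then $\beta$ may be replaced by the sum of $1/m_k$ over that set.
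\end{proposition}
\begin{proof}
Replace each $f_{k,i}$ that violates a condition by $0$. This keeps the family predictable. For $g=f_{k,i}$ and $|s|\le1/(4L)$, the Cauchy--Schwarz inequality gives
\[
\log\E_we^{s(g-\E_wg)}\le\E_w(e^{sg}-1-sg)\le s^2\|g\|_1^{1/2}\big(\E_w|g|^3e^{2|sg|}\big)^{1/2}\le Cs^2L^2\sqrt\eta.
\]
Take $s=\pm\lambda/m_k$ with $0<\lambda\le1/(4L\beta)$. We find that $\exp\sum_{j\le k}(\pm\lambda\xi_j(f)-C\lambda^2L^2\sqrt\eta/m_j)$ is a supermartingale for either sign. By Ville's inequality, $M(f)\le C\lambda L^2\sqrt\eta\,\beta+t/\lambda$ with probability at least $1-2e^{-t}$. It remains to optimize over $\lambda$. Layers on which $f$ vanishes play no role in this argument.
\end{proof}

Next we bound the backpropagation matrices. For a pinned input $u$ with base point $x$ and $H_k=H_k(u,u)$, let $Q(u)$ be the largest of the numbers
\[
\|x_k\|^2,\quad\frac{\tr H_k}l,\quad\frac{\|H_k\|}{\beta_1},\quad\frac{\|H_k\|_F^2}{\beta_2},\quad\frac{\|B_{0,k}(u)\|^2}\Gamma\quad(k\in[1:l])\qquad\text{and}\qquad\frac1{l\beta}\sum_{k=1}^l\frac{\|H_k\|}k.
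\]

\begin{proposition}[Bounds on backpropagation matrices]\label{prop:regular}
If $u$ has at most $1/\beta$ pinned neurons, then $\|Q(u)\|_{L^p}\le C$ for $1\le p\le c/\beta$.
\end{proposition}
\begin{proof}
Fix $j\in[0:l-1]$. Put $\beta^{(j)}=\sum_{k=\max\{j,1\}}^{l-1}1/m_k$ and $p_j=c_0/\beta^{(j)}$, where $c_0\le1$ is a small absolute constant. For a fixed $g\in\R^{m_j}$ and $k>j$, let $g_k=B_{j,k}(u)g$ and $f_{k,i}(w)=d^u_{k,i}(w)^2\ip w{\hat g_k}^2$. Let $f_{k,i}=0$ for $k\le j$. These functions have $\psi_1$ norm at most $C$. For $k>j$, the mean of $f_{k,i}$ is $1$ at unpinned neurons by Proposition~\ref{prop:neuron}(b), and at most $2$ at pinned ones. If $s_k$ neurons are pinned in layer $k$, then
\[
\|g_{k+1}\|^2=\|g_k\|^2\frac1{m_k}\sum_if_{k,i}(w_{k,i})\le\|g_k\|^2\exp(\xi_k(f)+s_k/m_k),
\]
and $\sum_ks_k/m_k\le1$. By Proposition~\ref{prop:martingale}, $\Prob(M(f)>C(1+\beta^{(j)}t))\le2e^{-t}$ for all $t>0$. For small $c_0$, this implies $\|e^{M(f)}\|_{L^{p_j}}\le C$. Hence the $L^{p_j}$ norm of $\max_k\|B_{j,k}(u)g\|^2$ is at most $C\|g\|^2/m_j$ if $j\ge1$, and at most $C\|g\|^2$ if $j=0$. Applied to $x_k=B_{0,k}(x)x$, this gives $\|\max_k\|x_k\|^2\|_{L^{p_0}}\le C$.

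Now let $g$ be an independent standard Gaussian vector, so that $\|\|g\|^2\|_{L^p}\le C(m_j+p)$. For a fixed matrix $B$ and $p\ge1$,
\[
(\E_g\|Bg\|^{2p})^{1/p}\ge\max\{\|B\|_F^2,\ cp\|B\|^2\}.
\]
The first bound is Jensen's inequality, and the second follows by keeping only the top singular direction. For $j\ge1$ we have $p_j\le m_j$, so Fubini's theorem gives
\[
\big\|\max_k\|B_{j,k}(u)\|_F^2\big\|_{L^{p_j}}\le C,\qquad\big\|\max_k\|B_{j,k}(u)\|^2\big\|_{L^{p_j}}\le C\beta^{(j)}.
\]
For $j=0$ it gives $\|\max_k\|B_{0,k}(u)\|^2\|_{L^{p_0}}\le C(1+\beta m_0)\le C\Gamma$.

With $P_j=B_{j,k}(u)B_{j,k}(u)^*$, we have
\[
0\preceq H_k\preceq\max_j\|x_j\|^2\sum_{j=1}^{k-1}P_j,\qquad\Big\|\sum_{j=1}^{k-1}P_j\Big\|_F^2\le2\sum_{1\le i\le j<k}\tr(P_i)\|P_j\|.
\]
Moreover, $\sum_{j\ge1}\beta^{(j)}=\beta_1$, $\sum_{j\ge1}j\beta^{(j)}\le\beta_2$ and $\sum_{j=1}^{k-1}\beta^{(j)}\le k\beta$. The claim follows for $p\le p_0/4$ by the inequalities of H\"older and Minkowski.
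\end{proof}

Consequently, there is an absolute constant $C_0\ge1$ such that $Q(u)\le C_0$ with probability at least $1-e^{-c/\beta}$. When this happens, we call $u$ \emph{regular}.

\begin{proposition}[Concentration in the last layer]\label{prop:readout}
For a fixed square matrix $H$ and $t\ge0$, with probability at least $1-2e^{-t}$ we have
\[
\|G(H)\|\le C\big(\|H\|_F\sqrt{m_l+t}+\|H\|(m_l+t)\big).
\]
If $\|H\|_F\le C\sqrt{\beta_2}$, $\|H\|\le C\beta_1$ and $\beta t\le1$, then the right side is at most $C\Err(t)$.
\end{proposition}
\begin{proof}
For unit vectors $p,p'\in\R^{m_l}$, the variable $\ip p{G(H)p'}$ is a centered quadratic form in the entries of $W_l$. Its matrix is the Kronecker product of $pp'^*$ and $H$, whose norms are those of $H$. Apply \eqref{eq:HW} to all $p,p'$ in a $\frac14$-net of size at most $12^{m_l}$, and recall that $\|G(H)\|$ is at most twice the maximum over the net. The last claim follows from $\beta_2\le l^2\beta$ and $\beta_1\le l\beta$.
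\end{proof}

\subsection{Limiting Concentration of the NTK}\label{limiting}

Given unit vectors $x,y$, let $h_k(w)=\phi(\ip w{\hat x_k})-\phi(\ip w{\hat y_k})$. Put $\tilde h_k=h_k/\|h_k\|_2$, or $\tilde h_k=0$ if $h_k=0$. Consider the predictable families
\[
f^1_k=\phi(\ip w{\hat x_k})^2,\qquad f^2_k=\phi(\ip w{\hat y_k})^2,\qquad f^3_k=\omega\tilde h_k^2,\qquad f^4_k=\phi'(\ip w{\hat x_k})\phi'(\ip w{\hat y_k}).
\]
Their $\psi_1$ norms are at most $C$ by Proposition~\ref{prop:neuron}(a). To first order, the error of $Y_l$ will be controlled by
\[
Z(x,y)=M(f^1)+M(f^2)+M(f^3)+M(f^4).
\]
The weight $\omega$ is needed in \S\,\ref{uniform}, where it compensates for the discontinuity of $\tilde h_k^2$ at pairs with $h_k=0$.

\begin{proposition}[Limiting concentration of activations]\label{prop:forward}
Let $x,y$ be unit vectors and $1\le T\le c/\beta$. With probability at least $1-Ce^{-T}$, we have $Z(x,y)\le C\sqrt{\beta T}$ and, for all $k\in[1:l]$,
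\begin{gather}
\tfrac12\le\|x_k\|,\|y_k\|\le2,\qquad\tfrac12\bar z_k\le z_k\le2\bar z_k,\label{eq:coarse}\\
|X_k-\bar\rho_k|+k|\zeta'(z_k)-\zeta'(\bar z_k)|\le C(Z(x,y)+\beta T).\label{eq:fine}
\end{gather}
\end{proposition}
\begin{proof}
Let $f^0_k=(\phi(\ip w{\hat x_k})+\phi(\ip w{\hat y_k}))\tilde h_k$, and put
\[
\nu_k=\xi_k(f^1),\quad\nu_k'=\xi_k(f^2),\quad\chi_k=\xi_k(\tilde h^2),\quad\eta_k=\xi_k(f^0),\quad V_k=\nu_k^2+\nu_k'^2+\chi_k^2+\eta_k^2.
\]
All four families have $\psi_1$ norms at most $C$. Proposition~\ref{prop:martingale}, applied to a single layer, gives $\|V_k\|_{L^T}\le C(T/m_k+T^2/m_k^2)\le CT/m_k$. Use Minkowski's and Markov's inequalities, and apply Proposition~\ref{prop:martingale} to all layers. With probability at least $1-Ce^{-T}$, we get
\[
\sum_kV_k\le C\beta T,\qquad Z(x,y)+M(\tilde h^2)\le C\sqrt{\beta T}.
\]
We work on this event, on which all these quantities are small. Since $\|x_{k+1}\|^2=\|x_k\|^2(1+\nu_k)$, and similarly for $y$, we have
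\begin{equation}\label{eq:norms}
\big|\log\|x_k\|^2\big|+\big|\log\|y_k\|^2\big|\le M(f^1)+M(f^2)+C\beta T.
\end{equation}

Let $p=x_{k+1}/\|x_k\|$ and $p'=y_{k+1}/\|y_k\|$. Then $\|p-p'\|^2=4\zeta(z_k)(1+\chi_k)$ and $\|p\|^2-\|p'\|^2=2\sqrt{\zeta(z_k)}\,\eta_k$. The law of cosines reads $\|p-p'\|^2=(\|p\|-\|p'\|)^2+4z_{k+1}\|p\|\|p'\|$. Therefore
\[
z_{k+1}=\zeta(z_k)\frac{1+\chi_k-\eta_k^2/(\|p\|+\|p'\|)^2}{\sqrt{(1+\nu_k)(1+\nu_k')}}=\zeta(z_k)\exp\Big(\chi_k-\frac{\nu_k+\nu_k'}2+r_k\Big),\qquad|r_k|\le CV_k.
\]
If $\bar z_2=0$, then $z_k=\bar z_k$ for all $k$ and we are done by \eqref{eq:norms}. Otherwise all $z_k$ and $\bar z_k$ are positive by Proposition~\ref{prop:limit}(a). Put $e_k=\log(z_k/\bar z_k)$, so that $e_1=0$. By concavity, $z\zeta'(z)/\zeta(z)\in[0,1]$ for $0<z\in I$. For $k\ge2$, the mean value theorem thus gives $\log\zeta(z_k)-\log\zeta(\bar z_k)=\lambda_ke_k$ with $\lambda_k\in[0,1]$. By \eqref{eq:abel2},
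\[
\max_k|e_k|\le C\big(M(f^1)+M(f^2)+M(\tilde h^2)+\beta T\big).
\]
Together with \eqref{eq:norms}, this proves \eqref{eq:coarse}. Since $X_k=\|x_k\|\|y_k\|(1-2z_k)$ and $\omega M(\tilde h^2)=M(f^3)$, Proposition~\ref{prop:limit}(c) and \eqref{eq:norms} give \eqref{eq:fine}.
\end{proof}

In the next bound, the first order term $Z(x,y)$ depends neither on the pinned neurons nor on $T$. This will allow us to take a union bound with a large $T$.

\begin{proposition}[Limiting concentration of $Y_k$]\label{prop:trace}
Let $1\le T\le c/\beta$, and let $u,v$ have base points $x,y$ and at most $T$ pinned neurons each. With probability at least $1-Ce^{-T}$, the conclusions of Proposition~\ref{prop:forward} hold, $u$ and $v$ are regular, and
\[
\max_{k\le l}|Y_k(u,v)-\bar Y_k|\le Cl\big(Z(x,y)+\beta T\big).
\]
\end{proposition}
\begin{proof}
We work on the event that the first two assertions hold. Each use of Proposition~\ref{prop:martingale} below has $\eta=1$ and $t=T$, and removes a further event of probability $2e^{-T}$. By regularity, $H_k=H_k(u,v)$ satisfies
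\[
|Y_k|\le Cl,\qquad\|H_k\|_F\le Cl\sqrt\beta,\qquad\sum_k\|H_k\|/k\le Cl\beta.
\]
Let $f^5_{k,i}(w)=d^u_{k,i}(w)d^v_{k,i}(w)(\ip w{H_kw}-\tr H_k)$. Taking the trace in \eqref{eq:recursion} gives
\[
Y_{k+1}=\frac{Y_k}{m_k}\sum_id^u_{k,i}(w_{k,i})d^v_{k,i}(w_{k,i})+\frac1{m_k}\sum_if^5_{k,i}(w_{k,i})+X_{k+1}.
\]
We have $\|f^5_{k,i}\|_{\psi_1}\le C\|H_k\|_F$. If $(k,i)$ is pinned in neither $u$ nor $v$, then Propositions~\ref{prop:neuron}(b) and~\ref{prop:limit}(b) give $|\E_wf^5_{k,i}|\le6(1-\zeta'(z_k))\|H_k\|\le C\|H_k\|/k$. Let $s_k$ count the other neurons of layer $k$, so that $\sum_ks_k/m_k\le2\beta T$. The errors $e_k=Y_k-\bar Y_k$ then satisfy $e_1=0$ and
\[
e_{k+1}=\zeta'(z_k)e_k+Y_k\xi_k(f^4)+\xi_k(f^5)+r_k,
\]
where
\[
|r_k|\le k|\zeta'(z_k)-\zeta'(\bar z_k)|+|X_{k+1}-\bar\rho_{k+1}|+C\frac{\|H_k\|}k+C(|Y_k|+\|H_k\|_F)\frac{s_k}{m_k}.
\]
Write $Z=Z(x,y)$. By \eqref{eq:fine}, $\sum_k|r_k|\le Cl(Z+\beta T)$. By Proposition~\ref{prop:martingale}, $M(f^5)\le Cl\sqrt\beta\sqrt{\beta T}\le Cl\beta T$. As $\zeta'(z_k)\in[0,1]$ for $k\ge2$, \eqref{eq:abel2} gives
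\begin{equation}\label{eq:bootstrap}
\max_k|e_k|\le2M(Yf^4)+Cl(Z+\beta T),
\end{equation}
where $Yf^4$ is the predictable family $(Y_kf^4_k)_k$.

We use \eqref{eq:bootstrap} twice. First, $|Y_k|\le Cl$ and Proposition~\ref{prop:martingale} give $M(Yf^4)\le Cl\sqrt{\beta T}$, and hence $\max_k|e_k|\le Cl\sqrt{\beta T}$. The family $ef^4=(e_kf^4_k)_k$ is also predictable, so Proposition~\ref{prop:martingale} now gives $M(ef^4)\le Cl\beta T$. By \eqref{eq:abel1} and Proposition~\ref{prop:limit}(b), $M(\bar Yf^4)\le ClM(f^4)\le ClZ$. Thus $M(Yf^4)\le Cl(Z+\beta T)$, and \eqref{eq:bootstrap} proves the claim.
\end{proof}

\begin{theorem}[Limiting concentration of $K(\theta)$]\label{thm:fixed}
For any dataset $\{x^1,\dots,x^n\}\subset\R^{m_0}$ with $\tau^2=\frac1n\sum_i\|x^i\|^2$ and any $1\le p\le c/\beta$, we have
\[
\|K(\theta)-\limiting K\|_{L^p}\le C\tau^2\Err(p).
\]
\end{theorem}
\begin{proof}
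We may assume $p\ge2$. Fix unit vectors $x,y$ and put $A=|Y_l-\bar Y_l|$. By Proposition~\ref{prop:trace}, $\Prob(A>C_1l\sqrt{\beta T})\le Ce^{-T}$ for $1\le T\le T_1=c_1/\beta$, with absolute constants $C_1,c_1$. Integrating this tail, the part of $A$ on the event $A\le C_1l\sqrt{\beta T_1}$ has $L^p$ norm at most $Cl\sqrt{\beta p}$. Proposition~\ref{prop:regular} gives $\|A\|_{L^{2p}}\le Cl$. By the Cauchy--Schwarz inequality, the remaining part has $L^p$ norm at most $Cle^{-T_1/(2p)}\le Cl\sqrt{\beta p}$.

Integrate Proposition~\ref{prop:readout} conditionally on the hidden layers, and then use Proposition~\ref{prop:regular}. This gives $\|G(H_l)\|_{L^p}\le C(\sqrt{\beta_2(m_l+p)}+\beta_1(m_l+p))\le C\Err(p)$. By \eqref{eq:decomposition}, $\|K_\theta(x,y)-\limiting K(x,y)\|_{L^p}\le C\Err(p)$.

The squared norm of a block matrix is at most the sum of the squared norms of its blocks. By homogeneity,
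\begin{equation}\label{eq:blocks}
\|K(\theta)-\limiting K\|^2\le\frac1{n^2}\sum_{i,j}\|x^i\|^2\|x^j\|^2\big\|K_\theta(\hat x^i,\hat x^j)-\limiting K(\hat x^i,\hat x^j)\big\|^2.
\end{equation}
Minkowski's inequality in $L^{p/2}$ finishes the proof.
\end{proof}

Markov's inequality with $p=t$ gives Theorem~\ref{thm:main}(ii).

\subsection{Uniform Concentration of the NTK}\label{uniform}

We state the main result for general sets of inputs, so that it adapts to their intrinsic dimension.

\begin{theorem}[Uniform concentration of $K_\theta$]\label{thm:uniform}
Let $n_0\ge1$ and $d_0\ge0$. Let $\X$ be a set of unit vectors in $\R^{m_0}$ that contains, for each $\delta\in(0,1]$, a $\delta$-net of size at most $n_0(3/\delta)^{d_0}$. Let $t\ge1$ and suppose that $t_*=t+\log n_0+d_0\log\Gamma\le c/\beta$. Then, on an event of probability at least $1-e^{-t}$,
\[
\sup_{x,y\in\X}\|K_\theta(x,y)-\limiting K(x,y)\|\le C\Err(t_*).
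\]
\end{theorem}
\begin{proof}
It suffices to obtain the failure probability $Ce^{-t_*}$, since we can then replace $t$ by $t+\log C$. Put
\[
\epsilon=\sqrt{\beta t_*},\qquad R=2+\lceil2\log_2(1/\epsilon)\rceil,\qquad\delta_r=\Gamma^{-8r},\qquad s=\frac{4t_*}{\log\Gamma},\qquad T=39Rt_*.
\]
Since $\Gamma\ge l\ge2$, we have $\Gamma^R\ge\Gamma^2\epsilon^{-2}$ and $\delta_R\le\Gamma^{-16}\epsilon^{16}$. Also $R^2\sqrt\epsilon\le C$. By taking $c$ small, we can make $\epsilon$ and $\beta T=39R\epsilon^2$ as small as needed.

\emph{Step 1: a finite set of pinned inputs.} The set $\X$ has a $\delta_r$-net of size at most $e^{10rt_*}$. Taking unions, we get $\delta_r$-nets $U_1\subset\dots\subset U_R\subset\X$ with $|U_r|\le e^{11rt_*}$. Let $U=U_{R+1}$ consist of all pinned inputs with base point in $U_R$ and at most $2s$ pinned neurons. The number $m_*$ of hidden neurons satisfies $2s\le1/\beta\le m_*\le\Gamma/(2\beta)$, so
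\begin{equation}\label{eq:count}
\frac{3em_*}{2s}\le\Gamma^2\epsilon^{-2}\le\Gamma^R.
\end{equation}
Each base point has $\sum_{j\le2s}\binom{m_*}j3^j\le(3em_*/(2s))^{2s}\le e^{8Rt_*}$ pinned versions. Hence $|U|\le e^{19Rt_*}$.

Call a hidden neuron $(k,i)$ \emph{critical} for $x$ if $|\ip{w_{k,i}}{\hat x_k}|\le\sqrt{\delta_R}$. Let $\Omega$ be the event that
\begin{enumerate}
\item[(A)] the conclusions of Proposition~\ref{prop:trace} hold for all $u,v\in U$,
\item[(B)] every $x\in U_R$ has at most $s$ critical neurons, and
\item[(C)] $\sum_{k<l}\|W_k\|^2\le C\Gamma/\beta$.
\end{enumerate}
Since $2s\le T$, (A) fails with probability at most $C|U|^2e^{-T}\le Ce^{-t_*}$. For fixed $x$, the $m_*$ variables $\ip{w_{k,i}}{\hat x_k}$ are independent standard Gaussians, as one sees by conditioning on the earlier layers. By \eqref{eq:count}, (B) fails with probability at most
\[
|U_R|\big(em_*\Gamma^{-4R}/s\big)^s\le e^{11Rt_*}\Gamma^{-3Rs}\le e^{-t_*}.
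\]
For $p=1/\beta\le m_k$, \eqref{eq:gauss} gives $\|\|W_k\|^2\|_{L^p}\le C(m_k+m_{k-1})$. So (C) fails with probability at most $e^{-1/\beta}$. Altogether, $\Prob(\Omega)\ge1-Ce^{-t_*}$.

A \emph{link of level} $r\in[1:R]$ consists of two pairs $(u,v),(u',v')\in U_{r+1}^2$ whose base points satisfy $\|x-x'\|\le2\delta_r$ and $\|y-y'\|\le2\delta_r$. Every pair in $U^2$ is joined to a pair in $U_1^2$ by one link of each level: pass to its base points, and then to their nearest points in $U_{R-1},\dots,U_1$. There are at most $e^{152rt_*}$ links of level $r$. Put $t_r=153rt_*$. We may discard an event of probability $Ce^{-t_r}$ for each link of level $r$, and one of probability $Ce^{-t_1}$ for each pair in $U_1^2$, at a total cost of $Ce^{-t_*}$.

\emph{Step 2: chaining in the hidden layers.} Consider a link of level $r$, and mark the objects of its second pair with primes. On $\Omega$, \eqref{eq:coarse} for the pairs $(x,x')$ and $(y,y')$, together with $\bar z_k\le z_1$, gives
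\[
\|\hat x_k-\hat x'_k\|+\|\hat y_k-\hat y'_k\|\le C\delta_r\qquad\text{for all }k.
\]
The function $\phi$ is Lipschitz, and the signs of $\ip w{\hat x_k}$ and $\ip w{\hat x'_k}$ differ with probability at most $\|\hat x_k-\hat x'_k\|$. Hence $f^1_k$, $f^2_k$ and $f^4_k$ change by at most $C\delta_r$ in $\|\cdot\|_1$ along the link, and $\|h_k-h'_k\|_2\le C\delta_r$.

We turn to $f^3$. Since $\omega=\min\{1,\frac l2\|h_1\|_2\}$, we have $|\omega-\omega'|\le Cl\delta_r$. For $k\ge2$, monotonicity and concavity on $I$ give $\zeta(z_k)\ge\zeta(\bar z_k/2)\ge\bar z_{k+1}/2$, while $\zeta(z_1)=\bar z_2$. So $\omega\le Cl\|h_k\|_2$ for all $k<l$ by Proposition~\ref{prop:limit}(a). If $\omega>0$, it follows that
\[
\omega\|\tilde h_k^2-\tilde h_k'^2\|_1\le2\omega\|\tilde h_k-\tilde h_k'\|_2\le4\omega\frac{\|h_k-h_k'\|_2}{\|h_k\|_2}\le Cl\delta_r.
\]
The resulting bound is trivial if $\omega=0$. Thus $f^3_k$ changes by at most $Cl\delta_r$ in $\|\cdot\|_1$.

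Apply Proposition~\ref{prop:martingale} to the four differences, with $L=C$, $\eta=l\delta_r\le2^{-4r}$ and $t=t_r$. On $\Omega$ and outside the discarded events, every link of level $r$ satisfies
\[
|Z(x,y)-Z(x',y')|\le C\big(2^{-r}\sqrt r\,\epsilon+r\epsilon^2\big).
\]
The same proposition with $\eta=1$ and $t=t_1$ gives $Z\le C\epsilon$ on $U_1^2$. Summing over the levels, $Z\le C(\epsilon+R^2\epsilon^2)\le C\epsilon$ on $U_R^2$. As $\beta T\le C\epsilon$, (A) now gives
\begin{equation}\label{eq:uniformtrace}
|Y_l(u,v)-\bar Y_l(x,y)|\le Cl\epsilon\qquad\text{for all }u,v\in U.
\end{equation}

\emph{Step 3: chaining in the last layer.} Fix hidden layers for which $\Omega$ and \eqref{eq:uniformtrace} hold. We claim that with probability at least $1-Ce^{-t_*}$ over $W_l$,
\begin{equation}\label{eq:uniformreadout}
\|G(H_l(u,v))\|\le C\Err(t_*)\qquad\text{for all }u,v\in U.
\end{equation}
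If $m_l\ge T$, apply Proposition~\ref{prop:readout} with $t=T$ to all pairs. By regularity, this gives the bound $C(\sqrt{\beta_2m_l}+\beta_1m_l)$, as required. So assume $m_l<T$.

For a link of level $r$, \eqref{eq:uniformtrace} and Proposition~\ref{prop:limit}(d) give
\[
\|F_l(u)-F_l(u')\|_F^2+\|x_l-x'_l\|^2=Y_l(u,u)+Y_l(u',u')-2Y_l(u,u')\le C\big(l^2\sqrt{\delta_r}+l\epsilon\big),
\]
and likewise for $v,v'$. By regularity, $\|F_l(\cdot)\|^2\le Cl\beta$ on $U$. Since $l^{3/2}\delta_r^{1/4}\le2^{-r/2}$, the matrix $H=H_l(u,v)-H_l(u',v')$ satisfies
\[
\|H\|_F\le C\sqrt\beta\big(2^{-r/2}+l\sqrt\epsilon\big),\qquad\|H\|\le Cl\beta.
\]
As $\beta(m_l+t_r)\le CR\epsilon^2$, Proposition~\ref{prop:readout} with $t=t_r$ gives
\[
\|G(H)\|\le C\Big(2^{-r/2}\sqrt{\beta(m_l+rt_*)}+lR\epsilon^{3/2}\Big).
\]
These bounds sum over $r$ to at most $C(\sqrt{\beta m_l}+\epsilon+lR^2\epsilon^{3/2})\le C\Err(t_*)$. On $U_1^2$, Proposition~\ref{prop:readout} with $t=t_1$ gives the bound $C\Err(t_*)$ directly. Since $G$ is linear, \eqref{eq:uniformreadout} follows. Combining it with \eqref{eq:decomposition} and \eqref{eq:uniformtrace}, we obtain
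\begin{equation}\label{eq:onU}
\|K(u,v)-\limiting K(x,y)\|\le C\Err(t_*)\qquad\text{for all }u,v\in U.
\end{equation}

\emph{Step 4: from $U$ to $\X$.} The rest of the argument is deterministic. Put $\delta=\delta_R$ and $\Lambda=\sqrt{C_0\Gamma}$. Fix $x\in U_R$, and let $\mathcal B\subset\R^{m_0}$ be the closed ball of radius $\delta$ around $x$. We show by induction on $k$ that
\begin{equation}\label{eq:close}
\|x'_k-x_k\|\le\Lambda\delta\qquad\text{for all }x'\in\mathcal B.
\end{equation}
This is clear for $k=1$. Suppose that it holds up to some $k<l$, and let $x'\in\mathcal B$. Consider a neuron $(j,i)$ with $j\le k$ that is not critical for $x$ and has $\phi'(\ip{w_{j,i}}{x'_j})\ne\phi'(\ip{w_{j,i}}{x_j})$. Then $|\ip{w_{j,i}}{x'_j-x_j}|\ge|\ip{w_{j,i}}{x_j}|\ge\sqrt\delta/2$. By (C), the number of such neurons is at most
\[
\frac4\delta\sum_{j\le k}\|W_j\|^2\Lambda^2\delta^2\le C\Gamma^2\delta\epsilon^{-2}t_*\le s.
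\]
By (B), the values of $\phi'$ at $x'$ and at $x$ differ in at most $2s$ neurons of the first $k$ layers. So in these layers, the values at $x'$ are the gates of some $u\in U$ based at $x$. Since $\phi(s')=\phi'(s')s'$ for all $s'$, we get $x'_{k+1}=B_{0,k+1}(u)x'$, and $\|B_{0,k+1}(u)\|\le\Lambda$ by regularity.

The map $x'\mapsto x'_{k+1}$ is continuous, and it is piecewise affine along each segment in $\mathcal B$. On each nondegenerate piece, it agrees with one of the finitely many maps $B_{0,k+1}(u)$ at two points, and hence on the whole piece. It is therefore $\Lambda$-Lipschitz on $\mathcal B$, which completes the induction.

The case $k=l-1$ of this argument shows that each $x'\in\mathcal B$ shares all its gates with some $u\in U$ based at $x$. Put $L_j=W_lB_{j,l}(u)$ for $j<l$ and $L_l=\Id$. Then $\partial_\theta N(x',\theta)$ is the map $(\dot W_j)_j\mapsto\sum_{j=1}^lL_j\dot W_jx'_j$. Let $J(u)$ be the same map with $x_j$ in place of $x'_j$, so that $K(u,v)=J(u)J(v)^*$. By \eqref{eq:close} and $\|x_j\|\ge\frac12$,
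\[
\|\partial_\theta N(x',\theta)-J(u)\|^2=\Big\|\sum_{j=1}^l\|x'_j-x_j\|^2L_jL_j^*\Big\|\le4\Lambda^2\delta^2\|K(u,u)\|.
\]
Moreover, $\|J(u)\|^2=\|K(u,u)\|\le l+C\Err(t_*)$ by \eqref{eq:onU}, and $\Lambda\delta\le C\epsilon$.

Now let $x',y'\in\X$. Choose $x,y\in U_R$ within distance $\delta$ of them, and $u,v\in U$ as above. Then
\[
\|K_\theta(x',y')-K(u,v)\|\le C\epsilon(l+\Err(t_*))\le C\Err(t_*).
\]
By Proposition~\ref{prop:limit}(d), $\|\limiting K(x',y')-\limiting K(x,y)\|\le Cl^2\sqrt\delta\le C\epsilon$. Together with \eqref{eq:onU}, this proves the theorem.
\end{proof}

For the whole sphere we can take $n_0=1$ and $d_0=m_0$. Then \eqref{eq:blocks} gives Theorem~\ref{thm:main}(i).

\subsection{Lower Bounds for the Concentration of the NTK}\label{lower}

Both lower bounds use only diagonal entries, for which $\limiting K(x,x)=l\Id$. The first one is Theorem~\ref{thm:main}(iv). It shows that all three terms of $\Err$ are needed.

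\begin{theorem}[Lower bound at a fixed input]\label{thm:lowerfixed}
For every unit vector $x$, we have $\|K_\theta(x,x)-l\Id\|\ge c\,\Err(1)$ with probability at least $c$.
\end{theorem}
\begin{proof}
Let $A=\|K_\theta(x,x)-l\Id\|_{L^2}$. By Theorem~\ref{thm:fixed} with $p=4$ and the Paley--Zygmund inequality, it suffices to prove $A\ge c\,\Err(1)$. Averaging \eqref{eq:decomposition} over $W_l$ gives $\|Y_l-l\|_{L^2}\le A$, and hence $\|G(H_l)\|_{L^2}\le2A$.

For a fixed $H\succeq0$, each entry of $G(H)$ has variance at least $\|H\|_F^2$. So $\E\|G(H)\|^2\ge\E\|G(H)\|_F^2/m_l\ge m_l\|H\|_F^2$. We can also write $G(H)=\sum_i\lambda_i(g_ig_i^*-\Id)$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $H$ and the $g_i\in\R^{m_l}$ are independent standard Gaussian vectors. Conditioning on $g_1$ gives $\E\|G(H)\|^2\ge\|H\|^2\E(\|g_1\|^2-1)^2\ge m_l^2\|H\|^2$. Since $l^2\le2k^2+2(l-k)^2$, it remains to prove that
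\begin{equation}\label{eq:three}
\E\|H_l\|_F^2\ge c\beta_2,\qquad\|H_l\|_{L^2}\ge c\beta_1,\qquad\E(Y_l-l)^2\ge2\sum_{k<l}\frac{(l-k)^2}{m_k}.
\end{equation}

Let $\E_k$ integrate over $W_k$, and let $d(w)=\phi'(\ip w{\hat x_k})$. Almost everywhere, the even part of $d^2$ is $1$ and that of $d^4$ is $1+4a^2b^2\ge1$. By \eqref{eq:recursion},
\begin{equation}\label{eq:entries}
(H_{k+1})_{ij}=\frac{d(w_{k,i})d(w_{k,j})}{m_k}\big(\ip{w_{k,i}}{H_kw_{k,j}}+X_k\Id_{ij}\big),\qquad(x_{k+1})_i=\frac{d(w_{k,i})\ip{w_{k,i}}{x_k}}{\sqrt{m_k}}.
\end{equation}
So $\E_kX_{k+1}=X_k$ and $\E_k\tr H_{k+1}=Y_k$, which gives $\E X_k=1$ and $\E\tr H_{k+1}=k$. The squares of the off-diagonal entries of $H_{k+1}$ have conditional expectations summing to $(1-1/m_k)\|H_k\|_F^2$. The squares of the diagonal entries sum to at least $(\tr H_{k+1})^2/m_k$. Hence
\[
\E\|H_{k+1}\|_F^2\ge(1-1/m_k)\E\|H_k\|_F^2+k^2/m_k,
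\]
and $\E\|H_l\|_F^2\ge(1-\beta)\beta_2$.

For the second inequality, put $\alpha_k=\ip{x_k}{H_kx_k}\ge0$. We have
\[
\E_wd(w)^4\ip w{x_k}^2(\ip w{H_kw}+X_k)\ge X_kY_k+2\alpha_k\ge X_kY_k.
\]
Expand the double sums given by \eqref{eq:entries}, and use this bound for the terms with $i=j$. We obtain
\[
\E_k(X_{k+1}\tr H_{k+1})\ge X_kY_k,\qquad\E_k\alpha_{k+1}\ge(1-1/m_k)\alpha_k+X_kY_k/m_k.
\]
As $\E X_{k+1}^2\ge1$, the first bound gives $\E X_kY_k\ge k$ by induction. The second then gives $(1-\beta)\beta_1\le\E\alpha_l\le\|X_l\|_{L^2}\|H_l\|_{L^2}$, and $\|X_l\|_{L^2}\le C$ by Proposition~\ref{prop:regular}.

Finally, let $\Xi_k=\tr H_k+(l-k+1)X_k$. This is a martingale with $\Xi_1=l$ and $\Xi_l=Y_l$. The variable $\Xi_{k+1}$ is the average of $d^2P$ over the rows of $W_k$, where $P(w)=\ip w{(H_k+(l-k)x_kx_k^*)w}+X_k$. The even part of $d^2P$ is $P$. So the variance of $d^2P$ is at least that of $P$, which is $2\|H_k+(l-k)x_kx_k^*\|_F^2\ge2(l-k)^2X_k^2$. Summing the variances of the increments proves the last inequality in \eqref{eq:three}.
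\end{proof}

\begin{remark}[Optimal widths]
For $m_l=1$, Theorems~\ref{thm:fixed} and~\ref{thm:lowerfixed} show that the worst-case error over fixed datasets with $\tau=1$ has order $l\sqrt\beta$. Given the number of hidden neurons, $\beta$ is smallest for constant widths. With the same number of neurons, the quadratic pattern is worse by a factor of order $\sqrt l$. Quadratic growth, which \citet{Terjek2025b} argued to be necessary, is therefore not needed to approximate $\limiting K$. The choice of $(a,b)$ affects this worst-case error only by a constant factor.
\end{remark}

The factor $m_0\log l$ in the uniform bound comes from the following separation property.

\begin{proposition}[Separation of nearby inputs]\label{prop:separation}
Suppose that all hidden widths equal $m$, $l\ge3$ and $\Delta>0$. Let $x,y$ be unit vectors with $\ip xy\ge0$ and $\|x-y\|\ge1/(4\Delta l)$. With probability at least $1-Ce^{-c/\beta}$, both $x$ and $y$ are regular and $\|H_l(x,x)-H_l(y,y)\|_F\ge cl\sqrt\beta$.
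\end{proposition}
\begin{proof}
Let $\epsilon$ be a small absolute constant to be fixed below. The constants $C,c,c_1$ in the estimates that follow do not depend on it. We may assume $\beta\le\epsilon^2$. Put $T=\epsilon^2/\beta$, $H_k=H_k(x,x)$ and $H_k'=H_k(y,y)$. We work on the events of Proposition~\ref{prop:trace} for the pairs $(x,x)$ and $(x,y)$. There
\[
\|H_k\|_F^2+\|H_k'\|_F^2\le Cl^2\beta,\qquad\|H_k\|+\|H_k'\|\le Cl\beta,\qquad|\tr H_{k+1}-k|\le Cl\epsilon.
\]
For the pair $(x,y)$ we have $z_1\in I$ and $z_1^{-1/2}\le8\Delta l$. Proposition~\ref{prop:limit}(a) gives $\bar z_k^{-1/2}\le C\Delta l$ for all $k\le l$. By \eqref{eq:zeta} and \eqref{eq:coarse}, there is an absolute constant $c_1\in(0,\frac12]$ with
\begin{equation}\label{eq:lambda}
0\le\zeta'(z_k)\le\lambda:=1-c_1/l.
\end{equation}

We need a lower tail bound for sums over pairs of neurons. Let $p_k(w,\tilde w)\ge0$ be symmetric functions of two independent Gaussian vectors, depending on $W_1,\dots,W_{k-1}$. Let $\bar p_k$ be their means, and put
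\[
\pi_k=\frac1{m(m-1)}\sum_{i\ne j}p_k(w_{k,i},w_{k,j})-\bar p_k.
\]
Following \citet[\S\,5]{Hoeffding1963}, write $\pi_k+\bar p_k$ as an average, over the permutations of the rows, of means of $\lfloor m/2\rfloor$ independent copies of $p_k$. Suppose that $\|p_k\|_2\le L$. Jensen's inequality and the bound $e^{-s}\le1-s+s^2/2$ for $s\ge0$ give $\E_ke^{-\mu\pi_k}\le e^{2\mu^2L^2/m}$ for all $\mu\ge0$. Now truncate and apply Ville's inequality as in Proposition~\ref{prop:martingale}. Outside an event of probability $e^{-T}$,
\begin{equation}\label{eq:ustat}
\max_k\|p_k\|_2\le L\quad\Longrightarrow\quad\min_k\sum_{j\le k}\pi_j\ge-3L\sqrt{\beta T}=-3L\epsilon.
\end{equation}
Define
\[
b_k(w,\tilde w)=\phi'(\ip w{\hat x_k})\phi'(\ip{\tilde w}{\hat x_k})\ip w{H_k\tilde w},
\]
and define $b_k'$ in the same way from $\hat y_k$ and $H_k'$. The fourth moment of $\ip w{H\tilde w}$ is at most $9\|H\|_F^4$, so $L=Cl^2\beta$ is admissible in both applications below.

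First take $p_k=b_k^2$, whose mean is $\|H_k\|_F^2$. By \eqref{eq:entries},
\[
\|H_{k+1}\|_F^2\ge(1-1/m)(\|H_k\|_F^2+\pi_k)+(\tr H_{k+1})^2/m.
\]
Summing and using \eqref{eq:ustat}, we get $\|H_k\|_F^2\ge\frac1m\sum_{j<k}j^2-C\epsilon l^2\beta$. Since $l\ge3$, every integer $k\ge l/2$ has $k-1\ge l/4$. So for small $\epsilon$,
\begin{equation}\label{eq:frobenius}
\|H_k\|_F^2\ge cl^2\beta\qquad\text{for all }k\ge l/2.
\end{equation}

Next take $p_k=(b_k-b_k')^2$ for $l/2\le k<l$, and put $S_k=\|H_k-H_k'\|_F^2$. Let $\Sigma=\zeta'(z_k)\Id+E$ be the matrix of Proposition~\ref{prop:neuron}(b) for $\hat x_k,\hat y_k$. The matrix $E$ has rank at most $2$, and $\|E\|\le C/l$ by Proposition~\ref{prop:limit}(b). Using \eqref{eq:lambda} and $\tr(H_kH_k')\ge0$, we get
\begin{align*}
\bar p_k&=\|H_k\|_F^2+\|H_k'\|_F^2-2\tr(H_k\Sigma H_k'\Sigma)\\
&\ge\|H_k\|_F^2+\|H_k'\|_F^2-2\lambda\tr(H_kH_k')-Cl^{-1}\|H_k\|\|H_k'\|\\
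&\ge\lambda S_k+(1-\lambda)\|H_k\|_F^2-Cl\beta^2.
\end{align*}
Dropping the diagonal entries gives $S_{k+1}\ge(1-1/m)(\bar p_k+\pi_k)$, and $\bar p_k/m\le Cl\beta^2$. By \eqref{eq:frobenius} and $\beta\le\epsilon^2$, for small $\epsilon$ we have
\[
S_{k+1}\ge\lambda S_k+cl\beta+(1-1/m)\pi_k.
\]
There are at least $l/3$ indices with $l/2\le k<l$, and $\lambda^l\ge\frac12$. Iterate the last inequality. Apply \eqref{eq:ustat} to the functions $\lambda^{l-1-k}p_k$, extended by zero to $k<l/2$. This gives $S_l\ge(c-C\epsilon)l^2\beta$, and we finish by fixing $\epsilon$ small enough.
\end{proof}

\begin{theorem}[Lower bound over the sphere]\label{thm:loweruniform}
Suppose that all hidden widths equal $m\ge Cl$, and that $l\ge3$, $m_0\ge2$ and $\Delta l\ge1$. On an event of probability at least $c$, there is a unit vector $x$ with
\[
\|K_\theta(x,x)-l\Id\|\ge cl\min\Big\{1,\sqrt{\frac{l\,m_0\log(2\Delta l)}m}\Big\}.
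\]
\end{theorem}
\begin{proof}
Let $c_*$ be a small absolute constant, and assume $\beta\le c_*$. Put $t=\min\{(m_0-1)\log(2\Delta l),c_*/\beta\}$ and $n=\lceil e^t\rceil\ge2$. By comparing volumes, a maximal $1/(4\Delta l)$-separated subset of the ball of radius $\frac12$ in $\R^{m_0-1}$ has at least $(2\Delta l)^{m_0-1}$ points. Lift $n$ of them to the upper unit hemisphere by adding a last coordinate. We obtain $x^1,\dots,x^n$, any two of which satisfy the hypotheses of Proposition~\ref{prop:separation}. Write $H^i=H_l(x^i,x^i)$. For small $c_*$, with probability at least $1-Cn^2e^{-c/\beta}\ge\frac12$,
\[
\|H^i\|\le Cl\beta\quad\text{and}\quad\|H^i-H^j\|_F\ge cl\sqrt\beta\qquad\text{for all }i\ne j.
\]
Fix such hidden layers, and let $\Phi(w)=\max_i|\ip w{H^iw}+\|x^i_l\|^2-l|$. The first diagonal entries of the matrices $K_\theta(x^i,x^i)$ show that $\max_i\|K_\theta(x^i,x^i)-l\Id\|\ge\Phi(w_{l,1})$.

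Let $g,g'$ be independent standard Gaussian vectors. Both $w^\pm=(g\pm g')/\sqrt2$ are standard Gaussian, and $\ip{w^+}{H^iw^+}-\ip{w^-}{H^iw^-}=2\ip g{H^ig'}$. Hence
\[
\max\{\Phi(w^+),\Phi(w^-)\}\ge\Psi:=\max_i|\ip g{H^ig'}|.
\]
We have $\beta\log n\le2c_*$. By \eqref{eq:gauss}, with probability at least $\frac12$ over $g'$, all $i\ne j$ satisfy
\[
\|(H^i-H^j)g'\|\ge cl\sqrt\beta-Cl\beta\sqrt{\log n}\ge\tfrac c2l\sqrt\beta.
\]
For such $g'$, Sudakov's inequality gives $\E_g\Psi\ge cl\sqrt{\beta t}$. The variance of a Lipschitz function of $g$ is at most the square of its Lipschitz constant, by the Gaussian Poincar\'e inequality. So the variance of $\Psi$ in $g$ is at most $\max_i\|H^ig'\|^2\le\frac\pi2(\E_g\Psi)^2$. By the Paley--Zygmund inequality, $\Psi\ge cl\sqrt{\beta t}$ with probability at least $c$. Thus $\Phi(w_{l,1})\ge cl\sqrt{\beta t}$ with probability at least $c$. This is the claim, as $\beta=(l-1)/m$.
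\end{proof}

In the setting of Theorem~\ref{thm:main}(iii), we have $\log(2\Delta l)\ge\log l\ge\frac14\log\Gamma$. Applying whichever of Theorems~\ref{thm:lowerfixed} and~\ref{thm:loweruniform} gives the larger bound proves that statement, with a dataset of one point. Together with Theorem~\ref{thm:uniform} for $t=m_0\log l$, it gives \eqref{eq:headline}.

\begin{remark}[Optimal overparameterization]
Consider ReLU networks with $l\ge3$, $m_0\ge2$, scalar output and constant width $m\ge Cl$, and let $\varepsilon\le c$. Suppose that we want the uniform error to be at most $\varepsilon\limiting K(x,x)=\varepsilon l$, with a small constant failure probability. By Theorems~\ref{thm:uniform} and~\ref{thm:loweruniform}, a width of order $\varepsilon^{-2}lm_0\log l$ is both sufficient and necessary.
\end{remark}

\section{Limitations and Future Directions}\label{limitations}

The bound for fixed datasets is sharp in the worst case for every width pattern, but we have shown the uniform bound to be sharp only for constant widths. When the widths grow quickly with depth, the factor $\log\Gamma$ may be improvable. Our lower bounds hold with constant probability, so they do not address the dependence on $t$, and we have not optimized the absolute constants. The proofs use Gaussian weights and the homogeneity of $\phi$, and extending them to other initializations, activations and architectures remains open. Finally, all results concern initialization. It would be useful to know how far the parameters can move before the uniform rate \eqref{eq:headline} is lost, since this would carry the sharp width requirement over to analyses of training.

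\end{document}
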